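# A SHORT PROOF OF REGIONAL AMORTIZATION FOR RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how little is needed to prove that inputs in a common linear region of a ReLU network can share the cost of evaluation. The main theorem of *The Complexity of Batched ReLU Network Evaluation* shows that they can, once their activation patterns are known. Its proof sorts the patterns and relies on a lemma describing each region's affine map. We obtain the same bound with no sorting step and no lemma, by running one forward pass on an indeterminate input and forking it where the batch disagrees. In fixed input dimension, the argument also removes the need to supply the patterns. An appendix uses the same pass to reprove that paper's certificate theorem and margin estimates. It lowers the required batch size and settles a question left open there about small biases.

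## 1 INTRODUCTION

A ReLU network with $T$ weights evaluates $B$ inputs, one at a time, in $\Theta(BT)$ operations. Anonymous (2027), cited below as [BRE], showed that much of this work can be shared when the inputs have few distinct activation patterns and those patterns are given. This *regional amortization* theorem is the result proved in the body of [BRE], and it underlies that paper's reduction from evaluation to point location.

The proof in [BRE] is organized by region. A radix sort collects the inputs of each region. A separate lemma expresses the network on a region through recursions for a matrix and an offset, verifies them by induction on depth, and counts their cost. Each resulting map is then applied to its group.

We organize the proof by instruction instead. The forward pass works unchanged on affine functions, except that each rectifier must be told whether to keep its argument or erase it. The labels supply that choice, and when they disagree we make both choices. The groups and their maps are what is left when the program ends.

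### 1.1 Our Results

Let $f\colon\mathbb R^{d_0}\to\mathbb R^{d_L}$ have $L$ layers, $T$ weights and $N$ hidden units, and let the batch have $R$ distinct patterns. The first result is Theorem 3.1 of [BRE] at full strength.

**Theorem 1.1** (Regional amortization; informal version of Theorem 3.1 and Corollary 3.3). *A labeled batch can be evaluated in $O(BN+Rd_0T+d_0d_LB)$ operations. At uniform width $d$ with $B\ge RLd$, this bound improves on pointwise evaluation by a factor $\Theta(\min(L,d))$. If $d_0=O(1)$, the first bound holds without labels.*

The other two results concern random networks and play no part in the proof of Theorem 1.1.

**Theorem 1.2** (Labels by certificates; informal version of Theorem A.3 and Corollary A.4). *Suppose the margin density is at most $\rho$ and the batch is presented along a path of length $\Lambda$. For hidden and output width $d$, with $d_0=O(d)$ and $L\ge2$, the certificate algorithm of [BRE] takes expected time $O(Bd_0d)$ once $B=\Omega(L^2d^2\rho\Lambda\log(Ld)+Ld)$.*

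The threshold in [BRE] is $\Omega(L^3d^3\rho\Lambda+Ld)$.

**Theorem 1.3** (Margins at every bias scale; informal version of Theorem A.7). *For Gaussian weights and any independent symmetric biases, the margin density at $x\ne0$ is at most $3\sqrt{d_0}/\|x\|$ at every depth. For zero biases, the constant $3$ can be replaced by $2$.*

The zero-bias case is Theorem A.14 of [BRE]. A bound uniform in the scale of the deeper biases is left open there, after Corollary A.15. Table 1 compares the proofs.

*Table 1: What each proof uses.*

| Statement in [BRE] | Proof there | Proof here |
|---|---|---|
| Theorem 3.1 | Radix sort; regional matrix and offset recursions, with their own correctness and cost lemma | One program, one invariant, one count |
| Theorem A.8, Proposition A.16 | Polyhedron and safe-ball lemmas; two kinds of charge | A first-disagreement test; one kind of charge |
| Proposition A.11, Theorem A.14 | Two inductions, one through auxiliary networks conditioned on an active set | One sign-flip identity for both |

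### 1.2 Our Techniques

**Forking the pass.** A pass on affine functions costs $O(d_0)$ times as much as a pass on numbers. A fork separates only inputs with different patterns, so at most $R$ passes ever exist. These two observations give the main theorem.

**Charging each step.** Each step of the input path is charged in proportion to its length divided by the local safe radius. At least one unit of charge accumulates between consecutive certificate failures.

**Flipping signs.** Fix the keep-or-erase choices in advance. The sign of any hidden unit can then be reversed without affecting the others, and, barring ties, exactly one set of reversals makes the choices correct at a given input. This lets us replace the pattern of a symmetric random network by independent coin flips.

### 1.3 Other Related Work

Running a program on indeterminates and forking at its branches is symbolic execution (King, 1976). Schlüter et al. (2023) apply it to ReLU networks. The construction closest to ours is that of Orfanos & Lelis (2023), who build a decision tree with affine leaves by keeping or erasing one unit at a time, and who also prune the branches their data does not reach. Monke et al. (2025) study efficient conversions to such trees. Sharing one execution among many concrete states appears in delta execution (d'Amorim et al., 2007). None of these devices is ours. Our contribution is to observe that, when the labels steer the execution, a direct count proves the whole amortization theorem.

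Lee et al. (2019) obtain a region's affine map from $O(d_0)$ passes through a network with frozen gates. Their method could replace the matrix recursion in [BRE], but the inputs would still have to be grouped separately.

The safe radius is due to Croce et al. (2019) and Lee et al. (2019), and the caching algorithm to [BRE]. Our charging rule is a discrete form of continuous amortization (Burr et al., 2009). The sign-flip argument adapts Proposition 2 of Hanin & Nica (2018) from Jacobians to whole affine functions, with zero biases allowed. Bounding a margin through the density of its bias follows Hanin & Rolnick (2019) and [BRE]. No proof below invokes a result of these papers.

### 1.4 Discussion

The original proof of regional amortization is already elementary, and ours does comparable arithmetic. The simplification is that grouping the inputs and constructing the maps no longer need separate algorithms or separate justifications. Interleaving the two has a further benefit: a unit's affine function is available just before its label is needed, so the label can be computed on the spot.

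We do not revisit the region-count, matrix-multiplication or approximation results of [BRE].

### 1.5 Open Problems

**Labels in high dimension.** Corollary 3.3 spends $O(d_0)$ on each label bit, which gives no saving at uniform width. The point-location question of [BRE] in growing dimension is untouched.

**Deterministic biases.** Our margin estimates need symmetric biases. They do not cover fixed nonzero biases, a case also raised in [BRE].

### 1.6 Paper Organization

Section 2 describes the model and the forward pass. Section 3 proves the main theorem and two consequences. Appendix A treats random networks.

## 2 PRELIMINARIES

### 2.1 The Computational Model

As in [BRE], memory cells hold real numbers. Arithmetic operations, comparisons and memory accesses each take constant time.

### 2.2 ReLU Networks and Their Linear Regions

**Definition 2.1** (ReLU network). Let $\sigma(z)=\max(z,0)$, applied entrywise. Given $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$ and $b_\ell\in\mathbb R^{d_\ell}$, put
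$$z_0=x,\qquad z_\ell=\sigma(W_\ell z_{\ell-1}+b_\ell)\quad(1\le\ell<L),\qquad f(x)=W_Lz_{L-1}+b_L .$$
There are $T=\sum_{\ell=1}^L d_\ell d_{\ell-1}$ weights and $N=\sum_{\ell=1}^{L-1}d_\ell\le T$ hidden units. The network has *uniform width* $d$ if $d_0=\dots=d_L=d$.

The *forward pass* uses one cell for each input coordinate and one for each unit, at most $2T$ cells in all. Initially these hold the coordinates of $x$ and the biases. The pass visits the units layer by layer. At unit $u$ it performs an *update* $u\leftarrow u+w\,v$ for each incoming weight $w$ from a cell $v$. If $u$ is hidden, it then performs the *rectification* $u\leftarrow\sigma(u)$.

**Definition 2.2** (Pattern and region). For a hidden unit $u$, let $\pi_u(x)$ be $1$ if its cell is positive just before rectification, and $0$ otherwise. The vector $\pi(x)\in\{0,1\}^N$ is the *pattern*, or *label*, of $x$. A *region* is the set of inputs with a given pattern.

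Thus rectification keeps the cell when $\pi_u(x)=1$ and sets it to zero when $\pi_u(x)=0$.

## 3 THE FORKING PASS

### 3.1 Regional Amortization

**Theorem 3.1** (Regional amortization). *Given inputs $x_1,\dots,x_B$ and their patterns, of which $R$ are distinct, the values $f(x_1),\dots,f(x_B)$ can be computed in*
$$O(BN+Rd_0T+d_0d_LB)\tag{1}$$
*operations. At uniform width $d$ this is $O(BLd+RLd^3+Bd^2)$. If also $B\ge RLd$, it is $O(Bd\max(d,L))$, a factor $\Theta(\min(L,d))$ below the pointwise cost $\Theta(BLd^2)$. If moreover $L=O(d)$, it is $O(Bd^2)$ and the factor is $\Theta(L)$.*

*Proof.* Start one forward pass with $x$ as an indeterminate, and give it a list of all $B$ inputs. Each cell now holds an affine function of $x$, stored as $d_0+1$ coefficients, and updates act on the coefficients. To rectify $u$, read the bit $\pi_u(x_i)$ of every listed input. Keep the cell if all the bits are $1$, and zero it if all are $0$. Otherwise fork the pass: one copy keeps the cell and takes the inputs with bit $1$, and the other zeroes it and takes the rest. A pass that finishes substitutes each of its inputs into its output cells.

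*Correctness.* Substituting a listed input into the cells always gives the memory of the ordinary forward pass on that input. Indeed, this holds initially, substitution commutes with updates, and both passes keep or zero a cell according to the same bit.

*Cost.* No list is empty and equal patterns are never separated, so there are at most $R$ passes. Each spends $O(d_0T)$ on initializing or copying its cells and executing its instructions. Each input is on one list at a time, so it costs $O(1)$ per hidden unit and $O(d_0d_L)$ for its final substitution. This proves (1).

At uniform width, $T=Ld^2$ and $N\le Ld$. If $B\ge RLd$, then $RLd^3\le Bd^2$, and the ratio of $BLd^2$ to $Bd\max(d,L)$ is $\min(L,d)$. □

### 3.2 Evaluation and Point Location

The reduction in Proposition 3.2 of [BRE] follows at once.

**Corollary 3.2** (Evaluation reduces to point location). *If the labels can be computed in $\mathrm{Loc}$ operations, the batch can be evaluated in $\mathrm{Loc}+O(BN+Rd_0T+d_0d_LB)$. At uniform width, the added term is $o(BT)$ when $L,d\to\infty$ and $R=o(B/d)$.*

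*Proof.* Compute the labels and apply Theorem 3.1. At uniform width, (1) divided by $BT$ is $O(1/d+Rd/B+1/L)$. □

The pass can also produce its own labels.

**Corollary 3.3** (No labels supplied). *The outputs and patterns of any batch can be computed in $O(d_0BN+Rd_0T+d_0d_LB)$ operations. For $d_0=O(1)$ this matches (1).*

*Proof.* Instead of reading $\pi_u(x_i)$, substitute $x_i$ into the cell of $u$ and test whether the result is positive. This costs $O(d_0)$, and the invariant in the proof of Theorem 3.1 shows that it returns the correct bit. □

## AI USE STATEMENT

Claude (Anthropic) developed the proofs and wrote this paper. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

There are no experiments. Every result is proved in Section 3 or Appendix A.

## A THE AVERAGE CASE

### A.1 Masked Passes and Margins

For any *mask* $p\in\{0,1\}^N$, run the pass on an indeterminate, keeping or zeroing cells as $p$ prescribes. Let $h_u^p$ be the affine function in the cell of $u$ just after its last update. It depends only on the bits of $p$ in layers before that of $u$.

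Write $g_u(x)$ for the gradient of the affine function $h_u^{\pi(x)}$. The *margin* of $u$ at $x$ is
$$m_u(x)=\frac{|h_u^{\pi(x)}(x)|}{\|g_u(x)\|},$$
read as $\infty$ when $g_u(x)=0$. When finite, it is the Euclidean distance from $x$ to the hyperplane on which $h_u^{\pi(x)}$ vanishes. The *safe radius* $m(x)$ is the least margin of a hidden unit.

**Lemma A.1** (Testing a mask). *Let $U$ consist of the first $k$ hidden units in the order of the pass. Then $p$ agrees with $\pi(x)$ on $U$ if and only if $\mathbb 1(h_u^p(x)>0)=p_u$ for all $u\in U$.*

*Proof.* Up to and including the first unit at which $p$ and $\pi(x)$ differ, $h_u^p(x)$ is the true pre-activation. The equation therefore holds before that unit and fails at it. If there is no such unit, it holds throughout. □

### A.2 Certificate-Cached Evaluation

The algorithm of [BRE] processes $x_1,\dots,x_B$ in order. It stores an *anchor* $y$, the radius $m(y)$, and the affine output map of the region of $y$. A point with $\|x_i-y\|<m(y)$ is evaluated by the stored map. Any other point, including $x_1$, *fails*: it becomes the anchor, and its own radius and map are computed and used.

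Let $\nu$ be the number of failures. Put $\delta_i=\|x_{i+1}-x_i\|$ and $\Lambda=\sum_{i<B}\delta_i$. The batch and its order are fixed before the network is drawn.

**Assumption A.2** (Margin density at most $\rho$). For every hidden unit $u$, every $i$ and every $t\ge0$, we have $\Pr[m_u(x_i)<t]\le\rho t$.

**Theorem A.3** (Cost and failures). *The algorithm is exact and takes $O(Bd_0d_L+\nu d_0T)$ operations. Under Assumption A.2, for every real $n\ge1$,*
$$\mathbb E[\nu]\le1+B/n+2N\rho\Lambda\ln n.\tag{2}$$
*In particular, $\mathbb E[\nu]\le1+2\sqrt{BN\rho\Lambda}$.*

*Proof. Correctness and cost.* If $\|x-y\|<m(y)$, then for every hidden $u$ the function $h_u^{\pi(y)}$ has the same sign at $x$ as at $y$. Lemma A.1 gives $\pi(x)=\pi(y)$, so the stored map is correct at $x$. The two safe radii are then distances to the same union of hyperplanes, so
$$m(x)\le m(y)+\|x-y\|\le2m(y).\tag{3}$$
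Testing and evaluating a point costs $O(d_0d_L)$, where we compare squared distances to avoid square roots. At a failure, the pass of Corollary 3.3 on that one point yields its map and its squared margins in $O(d_0T)$.

*Charging.* Give step $i$ the charge $q_i=\min(1,2\delta_i/m(x_i))$, with $q_i=1$ if $m(x_i)=0$. Let $a<b$ be consecutive failure indices and put $r=m(x_a)$. Since $x_b$ fails,
$$r\le\|x_b-x_a\|\le\sum_{a\le i<b}\delta_i.$$
If $r=0$, then $q_a=1$. Otherwise (3) gives $q_i\ge\min(1,\delta_i/r)$ for $a\le i<b$. In both cases these steps carry total charge at least $1$. Hence $\nu\le1+\sum_{i<B}q_i$.

*Expectation.* For $0<t<1$, the event $q_i>t$ implies $m(x_i)\le2\delta_i/t$. A union bound shows that this has probability at most $2N\rho\delta_i/t$, since Assumption A.2 extends to non-strict inequalities by taking limits. Thus
$$\mathbb E[q_i]\le\frac1n+\int_{1/n}^1\frac{2N\rho\delta_i}{t}\,dt=\frac1n+2N\rho\delta_i\ln n,$$
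and summing gives (2).

For the last claim, put $K=2N\rho\Lambda$. If $0<K\le B$, take $n=B/K$ and use $\ln s\le 2\sqrt s/e$ to get
$$\mathbb E[\nu]-1\le K\ln(eB/K)\le 2\sqrt{BK/e}\le\sqrt{2BK}.$$
If $K>B$, then $\nu\le B\le\sqrt{2BK}$. If $K=0$, let $n\to\infty$. □

**Corollary A.4** (Average-case speedup). *Let $L\ge2$, $d_1=\dots=d_L=d$ and $d_0=O(d)$, and suppose Assumption A.2 holds. If $B=\Omega(L^2d^2\rho\Lambda\log(Ld)+Ld)$, then $\mathbb E[\nu]=O(B/(Ld))$. The expected cost is $O(Bd_0d)$, a factor $\Theta(Ld/d_0)$ below pointwise.*

*Proof.* Take $n=Ld$ in (2), and use $N\le Ld$ and $T=\Theta(Ld^2)$. □

### A.3 Replacing the Pattern by Coin Flips

From now on, all weights and biases are independent and have laws symmetric about zero. Biases that are identically zero are allowed. Let $P$ be a uniformly random mask, independent of the network.

**Lemma A.5** (Sign flips). *Fix $x$. Suppose either that every bias has a density, or that $x\ne0$ and every weight has a density. Let $\phi\ge0$ be a measurable function of an affine function, vanishing on constant functions. Then, for every unit $u$,*
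$$\mathbb E\,\phi(h_u^{\pi(x)})=\mathbb E\,\phi(h_u^{P}).$$

*Proof.* Let $U$ be the set of hidden units in layers before that of $u$. It suffices to prove, for each $p\in\{0,1\}^U$, that
$$\mathbb E\big[\phi(h_u^p)\,\mathbb 1(\pi(x)|_U=p)\big]=2^{-|U|}\,\mathbb E\,\phi(h_u^p),\tag{4}$$
and then sum over $p$. If $p$ zeroes an entire layer, then $h_u^p$ is constant and both sides vanish.

Otherwise, almost surely $h_w^p(x)\ne0$ for all $w\in U$. Under the first hypothesis, this follows from the density of the bias of $w$. Under the second, a nonzero vector entering a layer almost surely makes all its pre-activations nonzero, and $p$ passes at least one of them to the next layer.

To *flip* $w\in U$, negate its bias and all its incoming and outgoing weights. This preserves the law of the network. In the pass with mask $p$, it negates $h_w^p$ and leaves the function of every other unit unchanged, including $h_u^p$. By Lemma A.1, exactly one of the $2^{|U|}$ sets of flips produces a network whose pattern at $x$ agrees with $p$ on $U$. Averaging the left side of (4) over all sets of flips gives the right side. □

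### A.4 Bounding the Margin Density

We first recover Proposition A.11 of [BRE].

**Proposition A.6** (Biases with densities). *Suppose the weights of layer $k$ have finite variance $\theta_k^2$ and its biases have density at most $\beta_k$. Put $\mu_\ell^2=2^{1-\ell}\prod_{k=1}^\ell d_{k-1}\theta_k^2$. For every unit $u$ of layer $\ell$, every $x$ and every $t\ge0$,*
$$\mathbb E\|g_u(x)\|^2=\mu_\ell^2,\qquad\Pr[m_u(x)<t]\le2\beta_\ell\mu_\ell t.$$
*For $\theta_k^2=2/d_{k-1}$ and Gaussian biases of variance $s^2>0$, Assumption A.2 therefore holds with $\rho=2/(s\sqrt\pi)$.*

*Proof.* By Lemma A.5, we may compute the second moment with the mask $P$. Each coordinate of the gradient of $h_u^P$ is a sum of products of weights, one for each surviving path from that input coordinate to $u$. Products along distinct paths are orthogonal, since the weights are independent and centered. There are $d_0\cdots d_{\ell-1}$ paths in all. Each survives with probability $2^{1-\ell}$, and its product has second moment $\theta_1^2\cdots\theta_\ell^2$. This proves the identity.

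Now condition on every parameter except the bias of $u$. This fixes $g_u(x)$, and the event $m_u(x)<t$ confines that bias to an interval of length $2t\|g_u(x)\|$. Its probability is therefore at most $2\beta_\ell t\,\mathbb E\|g_u(x)\|\le2\beta_\ell\mu_\ell t$. In the last case of the statement, $\mu_\ell=\sqrt2$ and $\beta_\ell=1/(s\sqrt{2\pi})$. □

That bound deteriorates as the biases shrink. The next one is independent of their scale and contains all three parts of Theorem A.14 of [BRE].

**Theorem A.7** (Margins at every bias scale). *Suppose the entries of $W_1$ are $N(0,\theta^2)$ with $\theta>0$, and all other weights have densities. Fix $x\ne0$, a unit $u$ and $t\ge0$.*

1. *The gradient $g_u(x)$ has the law of $\lambda\xi$, where $\lambda\ge0$ is random and $\xi$ is an independent standard Gaussian vector in $\mathbb R^{d_0}$.*
2. *$\Pr[m_u(x)<t]\le3\sqrt{d_0}\,t/\|x\|$.*
3. *If all biases vanish, the pre-activation of $u$ at $x$ is $\langle g_u(x),x\rangle$, and for any first-layer unit $w$,*
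$$\Pr[m_u(x)<t]=\Pr[g_u(x)\ne0]\,\Pr[m_w(x)<t]\le2\sqrt{d_0}\,t/\|x\|.$$

*Proof. The law.* A masked pass is affine in $W_1y$, so $h_u^P(y)=c^\top W_1y+v$ with $(c,v)$ determined by $P$, the biases and the later weights. Hence $(c,v)$ is independent of $W_1$. It follows that $h_u^P$ has the law of $y\mapsto\lambda\langle\xi,y\rangle+v$, where $\lambda=\theta\|c\|$ and $\xi$ is a standard Gaussian vector independent of $(\lambda,v)$.

By Lemma A.5, the laws of $g_u(x)$ and $\lambda\xi$ agree away from $0$, and therefore everywhere. This is part 1. The lemma also gives
$$\Pr[m_u(x)<t]=\Pr\big[\lambda>0,\ |\langle\xi,x\rangle+v/\lambda|<t\|\xi\|\big].\tag{5}$$
If the biases vanish, no cell ever acquires a constant term. Then $v=0$, the probability in (5) factors, and both identities of part 3 follow.

*The bounds.* Condition on $(\lambda,v)$ with $\lambda>0$, and rotate $x$ onto the first axis. With $\tau=t/\|x\|$ and $a=v/(\lambda\|x\|)$, the event in (5) becomes $|\xi_1+a|<\tau\|\xi\|$. We may assume $\tau<1/2$, since otherwise both claimed bounds are at least $1$.

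Condition also on $S=\sum_{j\ge2}\xi_j^2$. Put $r(y)=\sqrt{y^2+S}$ and $E=\{y\in\mathbb R:|y+a|<\tau r(y)\}$. Since $r$ is even and $1$-Lipschitz, every $y\in E$ satisfies $|r(y)-r(a)|<r(y)/2$, and so
$$r(y)\le2r(a),\qquad r(a)\le\tfrac32r(y).$$
The first inequality places $E$ in an interval of length $4\tau r(a)$. Writing $\gamma$ for the standard normal density, the second inequality and $y^2e^{-y^2}\le1$ give
$$\int_E\gamma\le4\tau r(a)\sup_E\gamma\le6\tau\sup_y r(y)\gamma(y)\le6\tau\sqrt{\frac{1+S}{2\pi}}.$$
By Jensen's inequality, $\mathbb E\sqrt{1+S}\le\sqrt{d_0}$. Since $6/\sqrt{2\pi}<3$, part 2 follows. If the biases vanish, then $a=0$ and $r(a)\le r(y)$ for all $y$. The factor $3/2$ drops out, leaving the constant $4/\sqrt{2\pi}<2$. □
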